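\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\nor{\mathcal{N}}
\newcommand\Cp{\mathcal{C}}
\newcommand\Id{\mathrm{Id}}
\newcommand\cip{ip^{\times}}
\newcommand\err{\mathrm{err}}
\newcommand\eps{\varepsilon}
\newcommand\de[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{How Many Samples Does the Multithreshold\\ Entropy Linear Classifier Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multithreshold Entropy Linear Classifier (MELC) of Czarnecki and Tabor avoids high-dimensional density estimation by projecting the data onto a line. The line, however, is selected using the same sample. We ask what this selection costs, and answer for two Gaussian classes with $n$ points each, means at distance $2\mu$, and dimension $d=n^{a+o(1)}$, $3/5<a<1$.

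With Silverman's window, the squared angle between the MELC direction and the Bayes direction is at most $n^{o(1)}d/n$ if and only if $a\le 4/5$. For larger $a$ we find its asymptotics, including the constant. For every $a>9/10$ it equals $(5+o(1))/(\mu^2\log n)$, so a polynomial increase of the sample brings almost no improvement.

The cause is the entropy term, which was introduced as a regularizer. It makes MELC stack a multiple of $d$ training points into one or two narrow piles. Replacing this term by the entropy of a Gaussian fit restores the rate $d/n$ up to logarithms.
\end{abstract}

\section{Introduction}

A multithreshold linear classifier projects $x\in\R^d$ to $v^Tx$ and labels it according to the interval into which the projection falls. Czarnecki and Tabor~\cite{CT} choose $v$ by means of the Cauchy-Schwarz divergence
$$
D_{CS}(f,g)=-H_2(f)-H_2(g)-2\log\cip(f,g),
$$
where $H_2(f)=-\log\int f^2$ is R\'enyi's quadratic entropy and $\cip(f,g)=\int fg$. The densities are kernel estimates. For a sample $P\subset\R$ of size $n$ with standard deviation $\sigma_P$, let
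$$
\de{P}=\frac1n\sum_{p\in P}\nor(p,h^2\sigma_P^2).
$$
Silverman's rule is $h=\gamma(4/3)^{1/5}n^{-1/5}$, where the constant $\gamma$ equals $1$ by default.

\medskip
\noindent{\bf Optimization problem (MELC~\cite{CT}).}
{\em Given $X_+,X_-\subset\R^d$, let $\hat v$ be a global maximizer on the unit sphere $S$ of
$$
D(v)=D_{CS}(\de{v^TX_+},\de{v^TX_-}).
$$
Assign $x$ to the class whose estimated density at $\hat v^Tx$ is larger.}
\medskip

Two arguments for this design are given in~\cite{CT}. Density estimation on a line needs few samples, and the entropy terms protect against overfitting. The first argument concerns a fixed line, whereas $\hat v$ depends on the data. This raises a question: \emph{how large must $n$ be, compared with $d$, for MELC to find the right direction?}

We study the most favourable model, in which $X_\pm$ are samples of size $n$ from $\nor(\pm\mu e_1,\Id)$. By the affine invariance of MELC~\cite[Section 3.1]{CT}, this covers any two Gaussians with a common nonsingular covariance, with angles measured after whitening. For the true densities the divergence is maximized at the Bayes direction $e_1$~\cite[Section 3.2]{CT}, so all of the error comes from sampling. The benchmark is the difference of the sample means, whose squared angle with $e_1$ is asymptotic to $d/(2n\mu^2)$.

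Let $\theta$ be the angle between $\hat v$ and $e_1$. For Silverman's rule, fixed $\mu>0$ and $d=n^{a+o(1)}$, we prove that in probability
\begin{equation}\label{eq:intro}
\mu^2\sin^2\theta\quad
\begin{cases}
\ \le n^{o(1)}\,d/n, & 3/5<a\le 4/5,\\[1ex]
\ \sim\dfrac{a-7/10}{2(a-4/5)^2}\cdot\dfrac{d^2}{n^2h\log n}, & 4/5<a<9/10,\\[2.5ex]
\ \sim\dfrac{5}{\log n}, & 9/10<a<1.
\end{cases}
\end{equation}
Thus MELC needs about $d^{10/9}$ samples before its error starts to decay polynomially, and about $d^{5/4}$ to catch up with the difference of means. We also show the following.
\begin{itemize}
\item For $a>4/5$ the projection on $\hat v$ contains \emph{piles}: an explicit multiple of $d$ training points lies in an interval of length $o(h)$.
\item At $d^2\sim2n^2h$ a pile in one class gives way to two equal piles, one in each class, and $\sin^2\theta$ jumps by the factor $3/2$.
\item If $a>9/10$ and $\mu^2=t/\log n$, then $\cos^2\theta\to\max\{0,1-5/t\}$. For $t\le5$ the MELC direction is asymptotically orthogonal to $e_1$, although the difference of means is consistent.
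\item If the entropy terms are removed, or computed from Gaussian fits, the squared angle is $O(\mu^{-4}d\log^2n/n)$ in the whole range.
\end{itemize}

The constant in the last line of \eqref{eq:intro} has a simple explanation. The directions within angle $\eps$ of $e_1$ form about $(\eps/h)^d$ distinguishable groups, and the largest available pile is proportional to the logarithm of this number. With two piles the objective is then close to $4\log\log(\eps/h)-2\mu^2\eps^2$ plus a constant, which is maximal for $\mu^2\eps^2\sim1/\log(1/h)$. To turn this into a proof we have to determine the best pile with relative error $o(1/\log n)$.

After discussing related work, we expand the empirical divergence uniformly in $v$ (Section~\ref{sec:cs}). In Section~\ref{sec:theory} we find which piles exist and prove the main result, Theorem~\ref{th:main}. Section~\ref{sec:practical} treats the classification error and the corrected criterion.

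\section{Related work}

Czarnecki~\cite{C} studied the consistency of MELC with the kernel estimates replaced by the true densities, which removes the effect considered here. Kernel projection indices in fixed dimension were analysed by Hall~\cite{Hall}. We know of no earlier analysis of MELC in growing dimension.

The closest results concern projection pursuit on Gaussian noise. Diaconis and Freedman~\cite{DF} showed that for $d/n\to0$ all projections are close to Gaussian in Kolmogorov distance. Bickel, Kur and Nadler~\cite{BKN}, Montanari and Zhou~\cite{MZ}, and Huang, Sellke and Sun~\cite{HSS} study the non-Gaussian projections which exist, or can be computed, when $d/n$ does not tend to zero. Our results lie inside the range $d/n\to0$. The piles have vanishing mass, so they are invisible in the weak limit, and yet they determine the solution. Grozavescu and Girolami~\cite{GG} give sufficient sample sizes and bounds on spurious optima for the kurtosis index, without a matching law for the error of the optimizer.

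Piling itself is a known symptom of overfitting. It was described for the SVM in high dimension by Marron, Todd and Ahn~\cite{MTA}, and related spiky artefacts occur in independent component analysis~\cite{SV}. A pile corresponds to a row submatrix with a small singular value. Shmalo~\cite{Sh} found the exponential order of the smallest such value for square submatrices when $n$ is proportional to $d$. We need tall submatrices, $n\gg d$, and a constraint on the direction.

Several of our tools are borrowed. Lemma~\ref{lem:hel} is an entropy bound over a net, in the spirit of the outer bounds of~\cite{MZ}. Lemma~\ref{lem:stable} is the deletion argument for stable compression schemes~\cite{BHMZ}. Strengthening a weak second moment bound by concentration is an idea of Frieze~\cite{F}.

\section{Cauchy-Schwarz divergence of Gaussian samples}\label{sec:cs}

In this section we show that, up to small errors, sampling affects $D$ only through the $L^2$ errors of the two kernel estimates.

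\subsection{Preliminaries}

We allow more general windows than Silverman's. Throughout,
$$
h=n^{-\beta+o(1)},\qquad d=n^{a+o(1)},\qquad \mu=n^{o(1)},\qquad \mu=O(1),
$$
where $0<\beta<1/3$ and $\max\{1-2\beta,(1+\beta)/2\}<a<1$. For $\beta=1/5$ this means $3/5<a<1$. The assumptions give $h^2\le d/n$ and $1/(dh)\le d/n$ for large $n$. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one. Error terms are uniform in all quantified variables. We put
$$
\eta=\frac{d\log^2n}{n}.
$$

Write $X_\pm=\{\pm\mu e_1+G_i:i\in N_\pm\}$ with independent standard Gaussian vectors $G_i$. Let $G$ be the $2n\times d$ matrix with these rows, and $G_I$ its submatrix with rows in $I$. Let $s(v)=(1-(v^Te_1)^2)^{1/2}$ and
$$
\Cp_\eps=\{v\in S: v^Te_1\ge0,\ s(v)\le\eps\}.
$$
Since $D$ is even, we take $\hat v\in\Cp_1$. The area of $\Cp_\eps$ is the integral of $(1-\|u\|^2)^{-1/2}$ over the ball of radius $\eps$ in $\R^{d-1}$. Hence $|\Cp_\eps|/\eps^{d-1}$ is increasing, and
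\begin{equation}\label{eq:area}
|\Cp_\eps|=(2\pi e\eps^2/d)^{d/2}\,n^{O(1)}\qquad\text{for }1/n\le\eps\le1 .
\end{equation}

The singular values of a standard Gaussian $j\times d$ matrix, $j\ge d$, lie within $\sqrt d+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$~\cite{DS}. So w.h.p.\ $\|G\|\le2\sqrt n$, and both sample covariances are within $C\sqrt{d/n}$ of $\Id$. The standard deviations $\sigma_\pm(v)$ of $v^TX_\pm$ then satisfy, for $v\in\Cp_1$,
\begin{equation}\label{eq:sigma}
\sigma_\pm(v)=1+O(\sqrt{d/n}),\qquad \sigma_\pm(v)-\sigma_\pm(e_1)=O\big(s(v)\sqrt{d/n}\big).
\end{equation}

Suppressing $v$, we write
$$
\hat f_\pm=\de{v^TX_\pm},\qquad f_\pm=\nor(\pm\mu v^Te_1,1),\qquad \xi_\pm=\hat f_\pm-f_\pm .
$$
With $A=1/(2\sqrt\pi)$ we have $\int f_\pm^2=A$ and $\int f_+f_-=Ae^{-\mu^2(1-s(v)^2)}$.

A \emph{bin} is an interval $[kh,(k+1)h)$ with $k\in\mathbb Z$. We say that an index $i$ lies in a bin if $v^TG_i$ does. By \eqref{eq:sigma}, a set of indices with at most $M$ elements in each bin contributes at most $CM/(nh)$ to $\hat f_\pm$ at any point.

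\subsection{Uniform expansion}

In the Hellinger distance the kernel estimate is reliable in all directions at once. Let $\Delta_\pm=(\hat f_\pm^{1/2}-f_\pm^{1/2})^2$.

\begin{lemma}\label{lem:hel}
W.h.p.\ $\int\Delta_\pm\le C\eta$ for all $v\in S$.
\end{lemma}

\begin{proof}
Take an $n^{-2}$-net of $S$ with $n^{O(d)}$ points. Fix a class and a net point $v'$. Round each $v'^TG_i$ to the nearest point of $d^{-1}\mathbb Z\cap[-\log n,\log n]$, a set of $K\le3d\log n$ points. Let $\hat P$ and $P$ be the empirical and the true law of the rounded values. The method of types~\cite[Chapter 11]{CoT} gives
$$
\Pr(\mathrm{KL}(\hat P\|P)>t)\le(n+1)^Ke^{-nt}.
$$
So w.h.p.\ $\mathrm{KL}(\hat P\|P)\le C\eta$ on the whole net. The squared Hellinger distance is at most the KL divergence, and it does not increase when both laws are convolved with the same Gaussian.

Given $v$, take the nearest $v'$, convolve with the Gaussian of width $h\sigma_\pm(v)$, and translate by $\pm\mu v^Te_1$. The resulting densities are within $L^1$ distance $O(\eta)$ of $\hat f_\pm$ and $f_\pm$, respectively. Indeed, replacing $v'$ by $v$ costs $O(n^{-2}/h)$, rounding inside $[-\log n,\log n]$ costs $O(1/(dh))$, and smoothing $f_\pm$ costs $O(h^2)$. The remaining values are rounded to the two extreme grid points, which have $P$-mass $o(\eta)$ and hence $\hat P$-mass $O(\eta)$. Since the squared Hellinger distance is at most the $L^1$ distance, the triangle inequality ends the proof.
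\end{proof}

The $L^2$ errors can be much larger. We measure them by
$$
x_\pm(v)=\|\xi_\pm\|_2/\sqrt A,\qquad \Psi(v)=\log(1+x_+^2)+\log(1+x_-^2),
$$
and we put $\err(v)=\sqrt\eta\,s(v)+\eta$.

\begin{proposition}\label{pr:exp}
There are random numbers $b_1,b_2$ such that w.h.p.\ $b_1+b_2=2\mu^2+o(1)$ and, for all $v\in\Cp_1$,
\begin{align}
-H_2(\hat f_+)-H_2(\hat f_-)&=b_1+(1+O(\sqrt\eta))\Psi(v)+O(\err(v)),\label{eq:ent}\\
-2\log\cip(\hat f_+,\hat f_-)&\le b_2-2\mu^2s(v)^2+O(\err(v)).\label{eq:cross}
\end{align}
If $\min(\hat f_+,\hat f_-)=O(1)$ on $\R$, then \eqref{eq:cross} holds with equality.
\end{proposition}

\begin{proof}
For signs $\alpha,\alpha'$ let $U_{\alpha\alpha'}(v)=\int f_{\alpha'}\xi_\alpha\big/\int f_{\alpha'}f_\alpha$. Up to $O(h^2)$, this is the centred average over $i\in N_\alpha$ of $\chi(v^TG_i,v^Te_1)$, where $\chi$ is bounded and Lipschitz uniformly in $n$. The increment of a summand between $e_1$ and $v$ has sub-Gaussian norm $O(\|v-e_1\|)=O(s(v))$. Hoeffding's inequality on an $n^{-2}$-net of $\Cp_1$ therefore gives, w.h.p.\ for all $v$,
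$$
U_{\alpha\alpha'}(v)=O(\sqrt\eta),\qquad U_{\alpha\alpha'}(v)=U_{\alpha\alpha'}(e_1)+O(\err(v)).
$$
We have $\int\hat f_\pm^2=A(1+x_\pm^2+2U_{\pm\pm})$. Since $x^2/(1+x^2)\le\log(1+x^2)$, for $U=O(\sqrt\eta)$ we get
$$
\log(1+x^2+2U)=(1+O(\sqrt\eta))\log(1+x^2)+2U+O(\eta).
$$
This proves \eqref{eq:ent} with $b_1=2\log A+2(U_{++}+U_{--})(e_1)$. Next,
$$
\int\hat f_+\hat f_-=Ae^{-\mu^2(1-s(v)^2)}(1+U_{+-}+U_{-+})+\int\xi_+\xi_- .
$$
We always have $|\xi_+|\le\Delta_++2\sqrt{\Delta_+}$. At a point where $\hat f_-=O(1)$ we also have $|\xi_-|\le C\min(1,\sqrt{\Delta_-})$, and so $|\xi_+\xi_-|\le C(\Delta_++\Delta_-)$. The same holds with the classes exchanged. Wherever $\xi_+\xi_-<0$, one of $\hat f_\pm$ is below $1$. Hence Lemma~\ref{lem:hel} gives $\int\xi_+\xi_-\ge-C\eta$ in general, and $|\int\xi_+\xi_-|\le C\eta$ under the additional assumption. Taking logarithms proves the remaining claims with $b_2=2\mu^2-2\log A-2(U_{+-}+U_{-+})(e_1)$.
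\end{proof}

So an $L^2$ error in the density estimate is rewarded by the entropy terms. To use the case of equality in \eqref{eq:cross}, we need directions in which most points are evenly spread.

\begin{lemma}\label{lem:stable}
Consider a measurable rule which, given any subset of the rows of $G$, returns either nothing or a set $I$ of their indices together with a vector $v\in S$. Assume that deleting rows outside $I$ does not change the output. Then w.h.p.\ the output for $G$, if it exists, has at most $3nh$ indices $i\notin I$ in each bin.
\end{lemma}

\begin{proof}
Let $B$ be a bin, $p_B\le h/2$ its standard Gaussian measure, and $Y_B$ the number of indices $i\notin I$ in it. Fix a set $J$ of $j=\lceil\log^2n\rceil$ indices. If $J\cap I=\emptyset$, then $v$ equals the vector returned after deleting $J$, and that vector is independent of $G_J$. Thus $\E\binom{Y_B}{j}\le\binom{2n}{j}p_B^j$. Markov's inequality gives $\Pr(Y_B>3nh)\le(p_B/h)^j$, and the sum over all bins is at most $2^{1-j}/h\to0$.
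\end{proof}

Applied to the constant rule $(\emptyset,e_1)$, the lemma shows that w.h.p.\ \eqref{eq:cross} is an equality at $v=e_1$.

\subsection{Moderate dimension}

\begin{theorem}\label{th:low}
If $a\le1-\beta$, then w.h.p.\ $s(\hat v)^2\le n^{o(1)}d/n$.
\end{theorem}

\begin{proof}
A mixture $g$ of Gaussians of width $\sigma$ satisfies $g(y+t)+g(y-t)\ge2e^{-t^2/2\sigma^2}g(y)$. Together with $\hat f_\pm\le2\Delta_\pm+2$ this yields
$$
\hat f_\pm(y)\le\frac Ch\int_{y-h}^{y+h}\hat f_\pm\le C(1+\eta/h)\le n^{o(1)} .
$$
Since $\xi_\pm^2\le2(\hat f_\pm+1)\Delta_\pm$, we get $\Psi\le n^{o(1)}\eta$ everywhere. By Proposition~\ref{pr:exp}, the inequality $D(\hat v)\ge D(e_1)$ now gives $2\mu^2s(\hat v)^2\le C\sqrt\eta\,s(\hat v)+n^{o(1)}\eta$.
\end{proof}

\section{Theory: piles}\label{sec:theory}

In this section $a>1-\beta$, so that
$$
\ell=\log\frac{d}{nh}
$$
is of order $\log n$. We first express $x_\pm$ through the crowded bins. We then prove matching upper and lower bounds for piles, and finally optimize.

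\subsection{Entropy of a pile}

For a set $I$ of indices from one class we define its \emph{effective size}
$$
T(I,v)=\Big(\sum_{i,i'\in I}\exp\Big(-\frac{(v^TG_i-v^TG_{i'})^2}{4h^2}\Big)\Big)^{1/2}.
$$
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
|I|-\|G_Iv\|^2/(4h^2)\le T(I,v)\le|I|.
\end{equation}

\begin{lemma}\label{lem:T}
W.h.p.\ the following holds for all $v\in S$. If $I\subset N_\pm$ has $O(d)$ elements and each bin contains at most $d/\log^8n$ indices from $N_\pm\setminus I$, then
$$
n\sqrt h\;x_\pm(v)=T(I,v)+O(d/\log^3n).
$$
\end{lemma}

\begin{proof}
Split $\hat f_\pm=g_I+g$, where $g_I$ is the contribution of $I$. Then $g$ and $f_\pm$ are at most $Cd/(nh\log^8n)$, and
$$
\int(g^{1/2}-f_\pm^{1/2})^2\le2|I|/n+2\int\Delta_\pm\le C\eta .
$$
Hence $\|g-f_\pm\|_2^2\le Cd^2/(n^2h\log^6n)$. If the window were exactly $h$, we would have $\|g_I\|_2^2=A\,T(I,v)^2/(n^2h)$. By \eqref{eq:sigma}, the true window changes $T^2$ in this formula by $O(d^2\sqrt{d/n})$, which is negligible.
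\end{proof}

\subsection{Upper bound}

Call $(m,\tau,\eps)$ \emph{admissible} if $m$ is an integer and
$$
(1+c_0)d\le m\le C_0d,\qquad h/\log^2n\le\tau\le h\log n,\qquad\sqrt{d/n}\le\eps\le1 .
$$
For such $\eps$ the ratio $\log(\eps/h)/\ell$ stays in a compact subset of $(1,\infty)$. We fix $c_0,C_0$ so that this subset lies inside $(1+c_0,C_0)$. Define
$$
\Pi(m,\tau,\eps)=(m-d)\log(\sqrt e\,\tau)+d\log\eps+\frac12\log\binom md .
$$

\begin{proposition}\label{pr:upper}
There is an event $\mathcal E$ of probability $1-o(1)$ such that for every admissible triple, every set $I$ of $m$ indices and every $t\in\R^I$,
$$
\Pr\big(\mathcal E\text{ and }\|G_Iv-t\|^2\le(m-d)\tau^2\text{ for some }v\in\Cp_\eps\big)\le e^{\Pi(m,\tau,\eps)+o(d)} .
$$
\end{proposition}

\begin{proof}
Let $z=d/\log n$ and $M_I=G_I^TG_I+z\,\Id$. Expansion in principal minors gives
$$
\E\det M_I=\sum_k\binom dk\frac{z^k\,m!}{(m-d+k)!}\le\frac{m!}{(m-d)!}\Big(1+\frac z{m-d}\Big)^d .
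$$
The function $\log\det M_I$ is $\sqrt{\log n}$-Lipschitz in the entries of $G_I$, because $\log(y^2+z)$ is $z^{-1/2}$-Lipschitz in each singular value $y$. By Gaussian concentration it exceeds its mean by $d^{3/4}$ with probability at most $\exp(-d^{3/2}/(2\log n))$. There are only $n^{O(d)}$ sets $I$. So we may let $\mathcal E$ be the event that $\|G\|\le2\sqrt n$ and $\det M_I\le e^{o(d)}m!/(m-d)!$ for all $I$ of admissible size.

Put $r=2\tau\sqrt{\log n}=o(\eps)$ and
$$
Z=\int_{\{v\in S:\,s(v)\le\eps+2r\}}\exp\Big(-\frac{\|G_Iv-t\|^2}{2\tau^2}\Big)dv .
$$
Each row contributes a factor with mean at most $\tau$, so \eqref{eq:area} gives
$$
\E Z\le\tau^m(2\pi e\eps^2/d)^{d/2}e^{o(d)}.
$$

Suppose that $\mathcal E$ holds and that $y=G_Iv_0-t$ satisfies $\|y\|^2\le(m-d)\tau^2$ for some $v_0\in\Cp_\eps$. Consider the points $v=(1-\|u\|^2)^{1/2}v_0+u$ with $u\perp v_0$ and $\|u\|\le r$. They lie in the domain of integration, and $dv\ge du$. The vector $G_Iv-t$ differs from $y+G_Iu$ by at most $2r^2\sqrt n=o(\tau\sqrt d)$. Thus for some positive $\delta=o(1)$,
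$$
\|G_Iv-t\|^2\le(1+\delta)\|y+G_Iu\|^2+o(\tau^2d).
$$
Averaging the integrand over $\pm u$ and using $\cosh\ge1$, we obtain
$$
Z\ge e^{-(m-d)/2-o(d)}\int_{u\perp v_0,\ \|u\|\le r}\exp\Big(-\frac{(1+\delta)\,u^TM_Iu}{2\tau^2}\Big)du .
$$
The Gaussian law on $v_0^\perp$ proportional to this integrand has $\E\|u\|^2\le\tau^2d/z=r^2/4$, so the ball carries at least $3/4$ of its mass. The restriction of the form $M_I$ to $v_0^\perp$ has determinant $(v_0^TM_I^{-1}v_0)\det M_I\le\det M_I$. Therefore
$$
Z\ge e^{-(m-d)/2-o(d)}(2\pi\tau^2)^{d/2}\big((m-d)!/m!\big)^{1/2}.
$$
Markov's inequality and Stirling's formula for $d!$ give the claim.
\end{proof}

Let $\Gamma=(h/\log^2n)\mathbb Z\cap[-n,n]$. A \emph{pattern} is a pair $(I,t)$, where $t\in\Gamma^I$ takes at most $\log^{11}n$ values. It has \emph{$j$ exceptions} if $t$ becomes constant on each class after $j$ indices are deleted. We write $m_\pm=|I\cap N_\pm|$ and $m=|I|$.

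A bin is \emph{heavy} for a class if it contains more than $d/\log^8n$ indices of that class. Let $I_\pm(v)\subset N_\pm$ be the set of indices lying in such bins.

\begin{corollary}\label{cor:upper}
W.h.p.\ the following statements hold.
\begin{enumerate}
\item[(a)] If $(I,t)$ is a pattern with $j$ exceptions, $(m,\tau,\eps)$ is admissible, and $\|G_Iv-t\|^2\le(m-d)\tau^2$ for some $v\in\Cp_\eps$, then
$$
\log\binom n{m_+}+\log\binom n{m_-}+\Pi(m,\tau,\eps)\ge-o(d)-12j\log\log n .
$$
\item[(b)] If $\sqrt{d/n}\le\eps\le1$ and $v\in\Cp_\eps$, then
$$
|I_+(v)|+|I_-(v)|\le(1+o(1))\,d\log(\eps/h)/\ell .
$$
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Given $I$, the set of values of $t$ and the two constants can be chosen in $e^{o(d)}$ ways. The exceptions can be chosen in $\binom mj\le(1+1/\log n)^m(\log n)^j$ ways, and their values in $(\log n)^{11j}$ ways. Rounding $\tau$ and $\eps$ up to grids of mesh at most $n^{-2}$ changes $\Pi$ by $o(1)$. It leaves $n^{O(1)}$ choices of $(m_+,m_-,j,\tau,\eps)$. The claim now follows from Proposition~\ref{pr:upper} and the union bound.

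(b) Fix a small $\delta>0$, and suppose that the heavy bins hold at least $m=\lceil(1+\delta)d\log(\eps/h)/\ell\rceil$ indices. We can select $m$ of them from $O(\log^8n)$ bins. Rounding their values $v^TG_i$ to $\Gamma$ gives a pattern to which (a) applies with $\tau=h$ and $j=m$. But the left side of (a) is at most $-m\ell+d\log(\eps/h)+O(d)\le-c\delta d\log n$, a contradiction.
\end{proof}

\subsection{Lower bound}

Let $q\in\{1,2\}$. Call a set of indices \emph{$q$-balanced} if it is contained in $N_+$ (for $q=1$) or has equally many elements in both classes (for $q=2$). For admissible $m$ divisible by $q$ there are $(qen/m)^me^{o(d)}$ such sets of size $m$. We put
$$
\Sigma(m,\tau,\eps)=m\log(qen/m)+\Pi(m,\tau,\eps).
$$
By Proposition~\ref{pr:upper}, no such set forms a pile when $\Sigma\le-\delta d$. We now show that this threshold is sharp.

\begin{proposition}\label{pr:lower}
Fix $\delta>0$. Let $(m,\tau,\eps)$ be admissible, with $q\mid m$, $\eps\le1-1/\log n$ and $\Sigma(m,\tau,\eps)\ge\delta d$. Put $\eps'=(1+1/\log n)\eps$. There is a deterministic $m'=m-O(d/\log^2n)$ such that w.h.p.\ some $q$-balanced set $I$ of size $m'$ satisfies
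\begin{equation}\label{eq:pile}
\min_{v\in\Cp_{\eps'}}\|G_Iv\|^2\le(1+\delta)(m-d)\tau^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal I$ be the family of $q$-balanced sets of size $m$, and $\nu$ the uniform law on $\Cp_\eps$. The density of $\nor(0,\tau^2)$ relative to $\nor(0,1)$ is $w(y)=\tau^{-1}\exp(-(\tau^{-2}-1)y^2/2)$. Put
$$
\Lambda_J=\int\prod_{i\in J}w(v^TG_i)\,d\nu(v),\qquad k_0=d/\sqrt{\log n}.
$$
Call $I\in\mathcal I$ \emph{good} if it satisfies \eqref{eq:pile} and
\begin{equation}\label{eq:good}
\Lambda_J\le e^{-\Pi(|J|,\tau,\eps)+\delta d/2}\qquad\text{for all }J\subset I\text{ with }|J|\ge m-k_0 .
\end{equation}
We estimate two moments of $Y=|\mathcal I|^{-1}\sum_{I\in\mathcal I}\Lambda_I\mathbf 1_{\{I\text{ good}\}}$.

\medskip
\noindent\emph{Step 1: $\E Y\to1$.} Under the law with density $\Lambda_I$ we have $G_I=yv_0^T+W$. Here $v_0\sim\nu$, $y\sim\nor(0,\tau^2\Id)$, and the rows of $W$ are standard Gaussian in $v_0^\perp$, independent of $y$. We have to show that under this law $I$ is good w.h.p.

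Fix a small $\delta'>0$. For $J$ as in \eqref{eq:good}, let $j=|J|$ and write
$$
\|y_J+W_Ju\|^2=R_J^2+\|W_J(u-u_J)\|^2\qquad\text{for }u\perp v_0,
$$
where $u_J$ is the least squares solution. Then $R_J^2/\tau^2$ is a $\chi^2_{j-d+1}$ variable. The determinant of $W_J^TW_J$ on $v_0^\perp$ is a product of independent variables $\chi_j^2,\dots,\chi^2_{j-d+2}$. All these degrees of freedom are at least $cd$. So, outside an event of probability $e^{-c(\delta')d}$,
$$
|R_J^2/\tau^2-(j-d)|\le\delta'd,\qquad\det W_J^TW_J\ge e^{-\delta'd}\,\frac{j!}{(j-d)!},
$$
$$
\|y_J\|\le2\tau\sqrt j,\qquad\|W_Ju\|\ge c\sqrt d\,\|u\|\quad\text{for }u\perp v_0 .
$$
There are $e^{o(d)}$ sets $J$, so w.h.p.\ this holds for all of them. In particular $\|u_I\|=O(\tau)=o(\eps/\log n)$, and the normalization of $v_0+u_I$ proves \eqref{eq:pile}.

To bound $\Lambda_J$ we extend the integral to the whole sphere. We use the coordinates $v=\pm(v_0+u)/(1+\|u\|^2)^{1/2}$, in which $dv\le du$. If $\|u\|>1/\log n$, then $\|G_Jv\|\ge c\sqrt d/\log n$. This region contributes at most $\exp(-cd/(\tau\log n)^2)$, which is negligible because $\Pi=O(d\log n)$. In the remaining region
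$$
(\tau^{-2}-1)\|G_Jv\|^2\ge(1-o(1))\,\tau^{-2}\big(R_J^2+\|W_J(u-u_J)\|^2\big).
$$
Gaussian integration gives
$$
\Lambda_J\le|\Cp_\eps|^{-1}\tau^{-j}e^{-(j-d)/2}(2\pi\tau^2)^{d/2}\big((j-d)!/j!\big)^{1/2}e^{\delta'd+o(d)} .
$$
By \eqref{eq:area}, the right side is $\exp(-\Pi(j,\tau,\eps)+\delta'd+o(d))$. This proves \eqref{eq:good}.

\medskip
\noindent\emph{Step 2: the second moment.} Fix $I\in\mathcal I$ and let $I'$ be uniform in $\mathcal I$. We drop the requirement that $I'$ is good and integrate out the rows in $I'\setminus I$. This gives
$$
\E Y^2\le\sum_{J\subset I}\Pr(I\cap I'=J)\;\E\big[\Lambda_I\Lambda_J\mathbf 1_{\{I\text{ good}\}}\big].
$$

First let $|J|=m-k$ with $k\le k_0$. The probability is at most $(2n)^k/(k!\,|\mathcal I|)$, and $\Pi(m-k,\tau,\eps)=\Pi(m,\tau,\eps)-k\log\tau+O(k)$. By \eqref{eq:good}, and since $n\tau=o(d)$, these terms sum to at most
$$
e^{-\Sigma(m,\tau,\eps)+\delta d/2+o(d)}\sum_k(2n\tau)^k/k!=o(1).
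$$

Now let $|J|=j<m-k_0$. The probability is at most $(m/n)^j$. A two-dimensional Gaussian integral for each row gives
$$
\E[\Lambda_I\Lambda_J]=\iint\big(1-(1-\tau^2)^2(v^Tv')^2\big)^{-j/2}d\nu(v)\,d\nu(v')\le\E\max(\zeta,\tau)^{-j},
$$
where $\zeta$ is the sine of the angle between independent $v,v'\sim\nu$. The monotonicity of $|\Cp_\eps|/\eps^{d-1}$ implies $\Pr(\zeta\le z)\le2(z/\eps)^{d-1}$ for $z\le\eps$. Hence the last expectation is at most
$$
\eps^{-j}+\int_\tau^\eps2jz^{-j-1}(z/\eps)^{d-1}dz\le n^3\big(\eps^{-j}+\tau^{-j}(\tau/\eps)^d\big).
$$
Since $m/(n\tau)\ge n^c$, these terms sum to at most
$$
n^3\exp\Big(\frac{m^2}{n\eps}\Big)+n^3\,2^m\Big(\frac m{n\tau}\Big)^{m-k_0}\Big(\frac\tau\eps\Big)^d .
$$
The assumption $\Sigma\ge0$ gives $(m/(n\tau))^m(\tau/\eps)^d\le e^{O(d)}$. So the second summand is at most $\exp(O(d)-ck_0\log n)=o(1)$. As $\eps\ge\sqrt{d/n}$, we conclude that
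\begin{equation}\label{eq:weak}
\Pr(Y>0)\ge(\E Y)^2/\E Y^2\ge\exp\big(-Cd\sqrt{d/n}\big).
\end{equation}

\medskip
\noindent\emph{Step 3: concentration.} Let $qK$ be the largest size of a $q$-balanced set satisfying \eqref{eq:pile}, with the right side kept fixed. Property \eqref{eq:pile} passes to subsets. So changing one row changes $K$ by at most $1$, and $K\ge k$ can be certified by exhibiting $qk$ rows. For a function of independent variables with these two properties, Talagrand's inequality~\cite[Theorem 7.7.1]{AS} states that
$$
\Pr(K\le k-t\sqrt{qk})\,\Pr(K\ge k)\le e^{-t^2/4}.
$$
Take $k=m/q$ and $t=\sqrt d/\log^2n$. By \eqref{eq:weak}, the first factor tends to zero.
\end{proof}

\subsection{The direction chosen by MELC}

We first find how a given total error $x=x_++x_-$ is best divided between the classes. With $p=x_+x_-\in[0,x^2/4]$ we have
\begin{equation}\label{eq:split}
e^\Psi=x^2+(1-p)^2 .
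\end{equation}
This is convex in $p$, so it is best either to use one class only or to use both equally. Let $F_q(x)=q\log(1+x^2/q^2)$ and $F=\max(F_1,F_2)$. Then $\Psi\le F(x)$, with $F=F_1$ for $x^2\le8$ and $F=F_2$ for $x^2\ge8$.

Define
$$
L=\min\Big\{\log\frac1h,\ \log\frac d{nh^{3/2}}\Big\},\qquad\rho=\frac L\ell,\qquad\kappa=\frac{\rho d}{n\sqrt h}.
$$
The ratio $\rho$ converges to a limit in $(1,\infty)$. Put $q=1$ if $\kappa^2<8$ and $q=2$ otherwise, and let
$$
\lambda=\frac{\kappa F_q'(\kappa)}{4L}=\frac{q\kappa^2}{2(q^2+\kappa^2)L}.
$$

\begin{theorem}\label{th:main}
Assume that $a>1-\beta$ and that $\kappa^2$ stays bounded away from $8$. Then w.h.p.\ every maximizer $\hat v$ of $D$ satisfies
$$
s(\hat v)^2=(1+o(1))\min\{1,\lambda/\mu^2\},\qquad D(\hat v)=2\mu^2+F(\kappa)+o(1).
$$
Moreover, exactly $q$ of the two projected classes $\hat v^TX_\pm$ have $(1+o(1))\rho d/q$ points in an interval of length $o(h)$.
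\end{theorem}

\begin{proof}
Note that $\lambda$ is of order $\min(1,\kappa^2)/\log n$. This implies
\begin{equation}\label{eq:small}
\eta\le n^{-c}\mu^2\lambda,\qquad F(O(\kappa))=O(\lambda\log^2n).
\end{equation}
If $T$ and $T'$ are both $(1+o(1))\rho d$, the mean value theorem gives
\begin{equation}\label{eq:slope}
F\Big(\frac{T}{n\sqrt h}\Big)-F\Big(\frac{T'}{n\sqrt h}\Big)=(4+o(1))\,\lambda\,\frac{T-T'}{d/\ell}.
\end{equation}
For admissible triples, the definition of $\Sigma$ gives
\begin{equation}\label{eq:Sig}
\begin{gathered}
\Sigma(m,\tau,\eps)=-m\ell+d\log(\eps/h)+O(d\log\log n),\\
\Sigma(m+1,\tau,\eps)-\Sigma(m,\tau,\eps)=-(1+o(1))\ell .
\end{gathered}
\end{equation}
Put $\eps_*=\min\{1,\sqrt\lambda/\mu\}$ and $\tau_*^2=2h^2/\ell$. Then $\eps_*\ge n^c\sqrt{d/n}$ and $\log(\eps_*/h)=(1+o(1))L$. By \eqref{eq:Sig} there is an integer $m_*=(1+o(1))\rho d$ with $\Sigma(m_*,\tau_*,\eps_*)=O(\log n)$. Let
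$$
T_*=m_*-\frac{m_*-d}{2\ell},\qquad F_*=F\Big(\frac{T_*}{n\sqrt h}\Big).
$$

\medskip
\noindent\emph{Step 1: a competitor.} Fix a small $\delta>0$. By \eqref{eq:Sig}, Proposition~\ref{pr:lower} applies with $m=m_*-2\delta d/\ell+O(1)$, $\tau=\tau_*$ and $\eps=(1-1/\log n)\eps_*$. Let $I$ be the lexicographically first $q$-balanced set of size $m'$ which satisfies \eqref{eq:pile}. Let $v^\circ$ be a minimizer in \eqref{eq:pile}, chosen as a measurable function of $G_I$. This rule meets the assumption of Lemma~\ref{lem:stable}, so each bin contains at most $3nh$ indices outside $I$.

By \eqref{eq:jensen}, the effective sizes of the $q$ parts of $I$ sum to at least $T_*-C\delta d/\ell$, and each equals $m_*/q+O(d/\ell)$. For $q=2$ this imbalance changes $\Psi$ only in the second order, by $O(\ell^{-2})=o(\lambda)$. Lemma~\ref{lem:T} and \eqref{eq:slope} give
$$
\Psi(v^\circ)\ge F_*-C\delta\lambda .
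$$

We check that \eqref{eq:cross} is an equality at $v^\circ$. The projected class centres are $\pm z$, where $z=\mu\,e_1^Tv^\circ\ge\mu/\log n=n^{o(1)}$. Since $\|G_Iv^\circ\|^2\le dh^2$, at most $4dh^2/z^2\le nh$ points of $I$ are farther than $z/2$ from their centre. These points and the points outside $I$ contribute $O(1)$ to $\hat f_\pm$. The other points of $I$ contribute $o(1)$ on the side of the origin opposite to their centre. Thus $\hat f_+=O(1)$ on $(-\infty,0]$ and $\hat f_-=O(1)$ on $[0,\infty)$.

We now use Proposition~\ref{pr:exp}, \eqref{eq:small} and $s(v^\circ)\le\eps_*$. Since $\delta$ was arbitrary, w.h.p.
\begin{equation}\label{eq:comp}
D(\hat v)\ge b_1+b_2+F_*-2\mu^2\eps_*^2-o(\lambda).
\end{equation}
The rest of the proof is deterministic, on the intersection of the events obtained so far.

\medskip
\noindent\emph{Step 2: the shape of the maximizer.} From now on
$$
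\eps=\max\{s(\hat v),\sqrt{d/n}\},\quad I_\pm=I_\pm(\hat v),\quad m_\pm=|I_\pm|,\quad T_\pm=T(I_\pm,\hat v),
$$
and $m=m_++m_-$. By Corollary~\ref{cor:upper}(b) we have $m=O(d)$. So Lemma~\ref{lem:T} applies to $I_\pm$, and $\Psi(\hat v)=O(\lambda\log^2n)$. By \eqref{eq:small}, the errors in Proposition~\ref{pr:exp} at $\hat v$ are $o(\lambda+\mu^2\eps^2)$. Therefore \eqref{eq:comp} yields
\begin{equation}\label{eq:star}
\Psi(\hat v)-(2-o(1))\mu^2\eps^2\ge F_*-2\mu^2\eps_*^2-o(\lambda).
\end{equation}
It follows that $\eps\le C\eps_*\log n$. Corollary~\ref{cor:upper}(b) then gives $m\le(1+o(1))\rho d$, and hence $x=x_++x_-\le(1+o(1))\kappa$. On the other hand, \eqref{eq:star} gives
$$
F(x)\ge\Psi(\hat v)\ge F_*-O(\lambda)=F((1-o(1))\kappa).
$$
Thus $x=(1+o(1))\kappa$ and $e^{F(x)}-e^{\Psi(\hat v)}=o(\kappa^{2q})$.

By \eqref{eq:split}, the last difference equals $p(2-p)$ for $q=1$, and $(x^2/4-p)(x^2/4+p-2)$ for $q=2$. Since $\kappa^2$ stays away from $8$, we get $p=o(\kappa^2)$ in the first case and $p=(1-o(1))x^2/4$ in the second. Recall that $T_\pm\le m_\pm$ and $m\le(1+o(1))\rho d$. So in $q$ classes, which we call \emph{piled}, both $T_\pm$ and $m_\pm$ equal $(1+o(1))\rho d/q$. If $q=1$, the other class, say $N_-$, has $m_-=o(d)$ and $x_-=o(\kappa)$.

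\medskip
\noindent\emph{Step 3: the loss caused by the width of a pile.} Let $y_i=\hat v^TG_i$. In a piled class, say $N_+$, we have
\begin{equation}\label{eq:def}
m_+^2-T_+^2=\sum_{i,i'\in I_+}\big(1-e^{-(y_i-y_{i'})^2/4h^2}\big)=o(d^2).
\end{equation}
For some index $i'$ the sum over $i$ is $o(d)$. Hence there is a sequence $\omega\to0$, with $\omega\ge(\log n)^{-1/4}$, such that $|y_i-y_{i'}|\le\omega h$ for all but $o(d)$ indices $i\in I_+$. A class which is not piled has $o(d)$ indices in every bin. This proves the last assertion of the theorem.

Call $i\in I_+$ an \emph{inlier} if $|y_i-y_{i'}|\le2\omega h$, and an \emph{outlier} otherwise. Let $j_+$ be the number of outliers, and $V_+$ the sum of squared deviations of the inliers from their mean. In \eqref{eq:def}, pairs of inliers contribute at least $(1-o(1))\,2m_+V_+/(4h^2)$. Pairs formed by an outlier and a point within $\omega h$ of $y_{i'}$ contribute at least $2m_+j_+\omega^2/5$. Dividing by $m_++T_+\le2m_+$, we get
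$$
T_+\le m_+-(1-o(1))\frac{V_+}{4h^2}-\frac{\omega^2j_+}5 .
$$

For $q=2$ we use the same $\omega$ in both classes and put $T=T_++T_-$. For $q=1$ we declare all of $I_-$ to be outliers and put $T=T_++T_-/2$. In this case $x_-(1+x_+^2)\le x_+$, and so $\Psi(\hat v)\le F_1(x_++x_-/2)$. Let $j$ be the total number of outliers, and $V$ the sum of $V_\pm$ over the piled classes. In both cases $T=(1+o(1))\rho d$ and
\begin{equation}\label{eq:T}
\Psi(\hat v)\le F\Big(\frac{T+o(d/\ell)}{n\sqrt h}\Big),\qquad T\le m-(1-o(1))\frac V{4h^2}-\frac{\omega^2j}5 .
\end{equation}

\medskip
\noindent\emph{Step 4: optimization.} For an inlier, let $t_i$ be the mean of the inliers of its class, rounded to $\Gamma$. For an outlier, let $t_i$ be $y_i$ rounded to $\Gamma$. There are $O(\log^8n)$ heavy bins, so this defines a pattern on $I=I_+\cup I_-$ with $j$ exceptions. Define $\tau$ by
$$
(m-d)\tau^2=V+mh^2/\log^4n .
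$$
Then $(m,\tau,\eps)$ is admissible and $\|G_I\hat v-t\|^2\le(m-d)\tau^2$. By Step 2,
$$
\log\binom n{m_+}+\log\binom n{m_-}\le m\log(qen/m)+o(d).
$$
So Corollary~\ref{cor:upper}(a) gives $\Sigma(m,\tau,\eps)\ge-o(d)-12j\log\log n$. On the other hand, by \eqref{eq:Sig} and the choice of $m_*$,
$$
\Sigma(m,\tau,\eps)=(m_*-d)\log\frac\tau{\tau_*}+d\log\frac\eps{\eps_*}-(1+o(1))\ell(m-m_*)+O(\log n).
$$
We solve for $m$ and substitute into \eqref{eq:T}. The outliers add $O(j\log\log n/\ell)$ to the bound on $m$, which is less than the loss $\omega^2j/5$. With $z=\tau/\tau_*$ and $R=\eps/\eps_*$ we obtain
\begin{align*}
T\le m_*&+\frac{m_*-d}\ell\Big((1+o(1))\log z-(1+o(1))\frac{z^2}2\Big)\\
&+\frac d\ell\big((1+o(1))\log R+o(1)\big).
\end{align*}
The supremum of the first bracket over $z>0$ is $-1/2+o(1)$. Hence $T\le T_*+(d/\ell)((1+o(1))\log R+o(1))$. By \eqref{eq:slope} and \eqref{eq:T},
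$$
\Psi(\hat v)\le F_*+(4+o(1))\lambda\log R+o(\lambda).
$$
We insert this into \eqref{eq:star} and divide by $\lambda$:
$$
(4+o(1))\log R+\frac{\mu^2\eps_*^2}\lambda\big(2-(2-o(1))R^2\big)\ge-o(1).
$$
Either $\mu^2\eps_*^2/\lambda=1$, or this ratio is smaller than $1$, in which case $\eps_*=1$ and $R\le1$. In both cases we may replace the ratio by $1$. The function $4\log R+2-2R^2$ has its unique maximum, equal to $0$, at $R=1$, and it tends to $-\infty$ at both ends of $(0,\infty)$. Therefore $R\to1$. As $\eps_*\gg\sqrt{d/n}$, we conclude that $s(\hat v)=\eps=(1+o(1))\eps_*$.

Finally, the value of $D(\hat v)$ follows from \eqref{eq:comp}, Proposition~\ref{pr:exp} and the bound $\Psi(\hat v)\le F((1+o(1))\kappa)=F(\kappa)+o(1)$.
\end{proof}

Let us specialize to Silverman's rule. For $4/5<a<9/10$ we have $\kappa\to0$, $\ell\sim(a-4/5)\log n$, $L\sim(a-7/10)\log n$ and $\lambda\sim\kappa^2/(2L)$. For $a>9/10$ we have $\kappa\to\infty$ and $\lambda\sim5/\log n$. Together with Theorem~\ref{th:low}, this proves \eqref{eq:intro} and the statement about $\mu^2=t/\log n$. For $a=9/10$ we have $\rho\to2$, so $\kappa^2$ crosses $8$ at $d^2\sim2n^2h$. There $\lambda L$ jumps from $4/9$ to $2/3$.

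\section{Practical considerations}\label{sec:practical}

\subsection*{Classification error}

The error in the direction cannot be repaired by a better choice of thresholds. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Bayes error for equally weighted classes is $\Phi(-\mu)$.

\begin{corollary}
Let $\mu$ be fixed. Under the assumptions of Theorem~\ref{th:main}, w.h.p.\ every classifier depending only on $\hat v^Tx$ has excess error at least $(1-o(1))\varphi(\mu)\lambda/(2\mu)$. For Silverman's rule and $a>9/10$, the excess error of MELC is
$$
(1+o(1))\,\frac{5\varphi(\mu)}{2\mu\log n}.
$$
\end{corollary}

\begin{proof}
The smallest error along $\hat v$ is
$$
\Phi\big(-\mu(1-s(\hat v)^2)^{1/2}\big)=\Phi(-\mu)+(1+o(1))\,\varphi(\mu)\,\mu\,s(\hat v)^2/2 .
$$
The rule which compares $\hat f_+$ with $\hat f_-$ exceeds this by at most $\|\xi_+\|_1+\|\xi_-\|_1$. By Lemma~\ref{lem:hel}, that is $O(\sqrt\eta)=o(1/\log n)$.
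\end{proof}

The last formula does not involve $\gamma$. So tuning the window over a fixed finite set of factors, as in the experiments of~\cite{CT}, does not change it.

\subsection*{A corrected criterion}

Let us keep the kernel estimates in the cross term, but replace each entropy by that of the Gaussian with the same sample variance. Up to an additive constant this gives
$$
\tilde D(v)=-\log\sigma_+(v)-\log\sigma_-(v)-2\log\cip(\de{v^TX_+},\de{v^TX_-}).
$$
Like $D$, this criterion is unchanged by affine maps of the projected data. Gaussian fits of all the densities are used in Extreme Entropy Machines~\cite{EEM}. Here the cross term and the final classifier remain nonparametric, so several thresholds are still available.

\begin{theorem}
Under the assumptions of Section~\ref{sec:cs}, w.h.p.\ every maximizer $\tilde v$ of $\tilde D$ satisfies
$$
s(\tilde v)^2\le\frac{Cd\log^2n}{\mu^4n}.
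$$
The same holds for every minimizer of $\cip(\de{v^TX_+},\de{v^TX_-})$ on $S$.
\end{theorem}

\begin{proof}
Recall that \eqref{eq:cross} is an equality at $e_1$. Together with \eqref{eq:sigma} this gives
$$
0\le\tilde D(\tilde v)-\tilde D(e_1)\le-2\mu^2s(\tilde v)^2+C\sqrt\eta\,s(\tilde v)+C\eta,
$$
and so $s(\tilde v)\le C\sqrt\eta/\mu^2$. The argument is the same without the terms $\log\sigma_\pm$.
\end{proof}

\section{Conclusions}

Estimating densities on a line does not make MELC insensitive to the dimension. In our model the kernel estimates are accurate in Hellinger distance in all directions at once. The entropy terms, however, measure them in $L^2$, and for $d$ polynomially larger than $nh$ they reward piles. We determined the number and size of these piles and the resulting error of the direction. We also showed that a small change of the criterion removes the loss.

Our results are asymptotic, and the corrections in Theorem~\ref{th:main} may decay slowly, so we make no numerical prediction for particular datasets. They concern the global maximizer, which is how MELC is defined. It remains open whether gradient ascent finds piles of comparable size, and what happens when $d$ is proportional to $n$.

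\end{document}
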